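\documentclass[onecolumn,a4paper]{IEEEtran}
\usepackage{cite,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\Q{\mathbf{Q}}
\def\E{\mathrm{E}}
\def\PP{\mathcal{P}}
\def\GG{\mathcal{G}}
\def\MM{\mathcal{M}}
\def\fb{\mathrm{fb}}
\def\eps{\varepsilon}

\begin{document}

\title{Asymptotic Capacity of a Partially Observed Population of Intensity-Driven Receptors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ independent copies of a finite-state Markov receptor, driven in continuous time by a common bounded input and observed only through pooled counts of some of their transitions. The receptor is irreducible, with strictly positive rates that are affine in the input. As $N\to\infty$, the capacity is asymptotic to $\Lambda N^{1/(2d+1)}$, where the integer $d$ measures the hidden steps between input and output, and $\Lambda>0$ is the value of a deterministic control problem. (If $d$ is infinite, the capacity is bounded.) For $d=0$, the reward in this problem is explicit, and feedback leaves the leading term unchanged. For finite $d\ge1$, the reward is explicit up to the capacity function of one Gaussian channel, which depends only on $d$; feedback then preserves the exponent but strictly increases the constant.
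\end{abstract}

\section{Introduction}

A cell carries thousands of receptors, but it does not see their states. It sees a pooled quantity, such as the total current through the open channels. How much information can that quantity carry?

Earlier work is of two kinds. In the first, the receptor state is fully observed and the results are exact. Eckford and Thomas \cite{ET13,TE16} solved the two-state receptor in discrete time and showed that feedback does not increase its capacity. They set the goal of finding an analogue of Kabanov's Poisson formula \cite{Kab} for general continuous-time receptors. In the limit of small time steps, they later found that capacity is proportional to $N$ for $N$ two-state receptors \cite{TE16b}. They also treated receptors with one input-sensitive transition \cite{ET18}.

In the second kind, some states are hidden. Here mutual information has been evaluated for chosen input processes, by simulation \cite{ELT,PWS}, renewal theory \cite{GEK}, or Gaussian approximation \cite{TtW,HET}. Closest to this paper is the work of Hessler, Eckford and Thomas \cite{HET}, who regard the partially observed problem as essential but generally intractable. In a linear noise approximation, they observed that hiding the sensitive transitions removes high-frequency information.

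We determine the leading term, for large $N$, of the operational capacity of the partially observed population, with and without feedback. The result covers every irreducible receptor with positive rates affine in a bounded input, and every choice of visible transitions. An integer $d$, the \emph{depth}, governs the answer. Among receptors of finite depth, linear growth and the asymptotic uselessness of feedback each hold exactly when $d=0$. For the standard acetylcholine receptor model observed through its current, capacity grows as $N^{1/3}$, and feedback multiplies the leading term by a constant greater than one.

Several ingredients are classical. The depth is the relative degree of control theory, and the exponent $1/(2d+1)$ is familiar from estimating functions with $d$ bounded derivatives \cite{YB}. Bounding information through a predictor of the intensity goes back to \cite{Kab}; see \cite{LVP} for biochemical uses. Our limiting Gaussian channel is a filtered peak-limited channel of the type studied in \cite{OWZ,SBD}. Feedback is known to help colored Gaussian channels under an average power constraint \cite{Kim}. The peak constraint needs a different argument, which we give in the appendix.

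\section{Models}

{\em Notation.} Logarithms are natural. Distributions are row vectors, with $\ell^1$ norm $|\cdot|$. The $L^2$ norm and inner product of functions are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and $(Jx)_s=\int_0^s x$. The letters $K$ and $\rho$ denote positive constants that may change from line to line. We put
\[
\Phi(a,b)=a\log(a/b)-a+b\le (a-b)^2/b .
\]

\subsection{Physical model}

A receptor moves on a finite, strongly connected directed graph. The input (ligand concentration or light intensity) is normalized to $x\in[-1,1]$. As in mass-action kinetics, each edge has a rate that is affine in $x$, and we assume it is positive on $[-1,1]$. The edge is \emph{sensitive} if its rate is not constant. The rate matrix is $\Q(x)=\Q_0+x\Q_1$, and the master equation is
\begin{equation}\label{master}
dp_t/dt=p_t\Q(x_t).
\end{equation}

Each edge is either hidden or carries a label $j\in\{1,\dots,m\}$, and every label is used. There are $N$ receptors, each jumping independently at the rates set by the common input. The output is $Y=(Y^1,\dots,Y^m)$, where $Y^j_t$ counts the transitions with label $j$ in the whole population up to time $t$. To model the total current, label each edge by the change of current that it causes, and hide the edges that cause none.

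\subsection{Mathematical model}

Let $\mu_t$ be the empirical distribution of the $N$ states. Let $c_j(x)=c_j+xb_{j0}$ be the column vector of total rates of the label-$j$ edges out of each state. Then $Y^j$ has intensity $\lambda_j=N\mu_tc_j(x_t)$.

Without feedback, the waveform $x$ is a function of the message $M$. With feedback, $x_t$ may also depend on $Y$ before time $t$. The capacities $C(N)$ and $C_\fb(N)$ are the suprema of rates, in nats per unit time, that are achievable with vanishing error as the duration $T\to\infty$ at fixed $N$. The initial configuration is arbitrary and fixed.

{\em Depth.} Let $\pi$ be the stationary distribution of $\Q_0$. Unless stated otherwise, $p_t$ is the solution of (\ref{master}) from $\pi$, driven by the input actually sent. Let $\PP$ be the closure of the set of all $p_t$, over all inputs and times. Put $b_{jk}=\Q_1\Q_0^{k-1}c_j$ for $k\ge1$, and define
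\[
d=\inf\{k\ge0:\ pb_{jk}\ne0\text{ for some }j\text{ and some }p\in\PP\},\qquad \gamma=\frac1{2d+1}.
\]
The span of $\PP$ is the smallest subspace that contains $\pi$ and is invariant under $\Q_0$ and $\Q_1$, so $d$ can be found by linear algebra. If $1\le d<\infty$, then $pc_j(x)=pc_j$ on $\PP$, and (\ref{master}) gives
\begin{equation}\label{chain}
(p_tc_j)^{(k)}=p_t\Q_0^kc_j\quad(k<d),\qquad (p_tc_j)^{(d)}=p_t\Q_0^dc_j+x_t\,p_tb_{jd}.
\end{equation}
Thus the input first appears in the $d$th derivative of the visible flux.

{\em The integrator channel.} For $d\ge1$, consider
\begin{equation}\label{integ}
dV_s=z_s\,ds+dW_s,\qquad z=J^dx,\qquad |x_s|\le1,\qquad 0\le s\le L,
\end{equation}
where $W$ is standard Brownian motion. Its \emph{state} is $(z,z',\dots,z^{(d-1)})$. A \emph{strategy} consists of a random variable $M$, independent of $W$, and a rule for choosing $x$. Without feedback, $x$ is a function of $M$. With feedback, the waveform between consecutive points of a finite grid is a function of $M$ and of $V$ up to the earlier point. The \emph{mean} of a strategy is $L^{-1}\E\int_0^Lx$. Let $I_L(u)$ be the supremum of $I(M;V)$ over strategies of mean $u$ without feedback, and put
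\[
\kappa(u)=\limsup_{L\to\infty}I_L(u)/L .
\]
Define $\kappa_\fb(u)$ likewise with feedback. These two functions depend only on $d$.

{\em The control problem.} For $d=0$, define
\begin{equation}\label{R0}
R(p,u)=R_\fb(p,u)=\sum_j\sum_{x=\pm1}\frac{1+ux}{2}\,\Phi\big(pc_j(x),pc_j(u)\big).
\end{equation}
For $1\le d<\infty$, define
\begin{equation}\label{Rd}
R(p,u)=\kappa(u)G(p)^\gamma,\qquad R_\fb(p,u)=\kappa_\fb(u)G(p)^\gamma,\qquad G(p)=\sum_j\frac{(pb_{jd})^2}{pc_j}.
\end{equation}
For a step function $u_t\in[-1,1]$ of period $T$, let $\bar p_t$ be the periodic distribution solving (\ref{master}) with input $u$. Set
\begin{equation}\label{Lam}
\Lambda=\sup_{T,\,u}\ \frac1T\int_0^TR(\bar p_t,u_t)\,dt ,
\end{equation}
and define $\Lambda_\fb$ in the same way from $R_\fb$.

\section{Capacity of the partially observed population}

Our main result is the following.

\begin{theorem}\label{main}
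Consider a finite, strongly connected receptor whose rates are positive and affine on $[-1,1]$, with any labelling of its edges.
\begin{enumerate}
\item If $d<\infty$, then $0<\Lambda\le\Lambda_\fb<\infty$, and
\[
\lim_{N\to\infty}\frac{C(N)}{N^{1/(2d+1)}}=\Lambda,\qquad
\lim_{N\to\infty}\frac{C_\fb(N)}{N^{1/(2d+1)}}=\Lambda_\fb .
\]
\item If $d=0$, then $\Lambda_\fb=\Lambda$. If $1\le d<\infty$, then $\Lambda_\fb>\Lambda$.
\item If $d=\infty$, then $C_\fb(N)$ is bounded in $N$.
\end{enumerate}
\end{theorem}

The proof separates two time scales. Over blocks whose length is of order $\tau=N^{-\gamma}$, the population acts as a Poisson channel ($d=0$) or as the integrator channel ($d\ge1$). Over times of order one, the local mean of the input steers the population through (\ref{master}). We treat the slow scale first, then the integrator channel, then a single block.

Lemmas \ref{basic}--\ref{locconv} and part 1 of the theorem each have two versions, without and with feedback. We write them once; for the second version, read $\kappa_\fb,R_\fb,\Lambda_\fb,C_\fb$.

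We use two standard facts. First, if the $\tilde\lambda_j$ are predictable from $Y$ alone, bounded, and bounded away from zero, then
\begin{equation}\label{pois}
I(M;Y)\le\E\int\sum_j\Phi(\lambda_j,\tilde\lambda_j).
\end{equation}
Indeed, $I(M;Y)$ is at most the mean divergence of the law of $Y$ given $M$ from the law with intensities $\tilde\lambda_j$. The likelihood formula for counting processes \cite{Bre} and convexity of $\Phi(\cdot,b)$ then give (\ref{pois}). Second, in white Gaussian noise with bounded drift $z$, with or without feedback \cite{Dun,KZZ},
\begin{equation}\label{duncan}
I(M;V)=\mathcal{E}:=\tfrac12\E\int_0^L(z_s-\hat z_s)^2ds,\qquad \hat z_s=\E[z_s\mid V_{[0,s]}].
\end{equation}

\begin{lemma}\label{forget}
Suppose $e_t=e_0+\int_0^te_s\Q(x_s)ds+r_t$, where the entries of $e_t$ sum to zero. Put $\omega_k=\sup_{k\le s\le k+1}|r_s-r_k|$. Then, uniformly in the input,
\[
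|e_t|\le Ke^{-\rho t}|e_0|+K\sum_{0\le k\le t}e^{-\rho(t-k)}\omega_k .
\]
\end{lemma}
\begin{proof}
The rates are bounded above and below, and the graph is strongly connected. So every transition matrix over unit time has all entries at least some $a>0$, and contracts zero-sum vectors by the factor $1-a$. On $[k,k+1]$, the vector $e_s-(r_s-r_k)$ solves (\ref{master}) with forcing $(r_s-r_k)\Q(x_s)$. Hence $|e_s|\le|e_k|+K\omega_k$ and $|e_{k+1}|\le(1-a)|e_k|+K\omega_k$. Now iterate.
\end{proof}

In particular, $\bar p$ exists, is unique and lies in $\PP$. The proof also shows that the entries of vectors in $\PP$ are bounded away from zero. The lemma is pathwise, so it holds under feedback. We use it in two ways.
\begin{itemize}
\item For the difference of solutions $p,p'$ with inputs $x,x'$, we have $r=J[(x-x')p'\Q_1]$. Integration by parts gives
\begin{equation}\label{inputs}
\omega_k\le K\sup_{k\le s\le k+1}\Big|\int_k^s(x-x')\Big| .
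\end{equation}
\item For $e=\mu-p$, the process $r$ is a martingale with jumps of size $2/N$ at rate $O(N)$. Doob's inequality gives
\begin{equation}\label{lln}
\E[\omega_k^2\mid\text{past at time }k]\le K/N,\qquad \E|\mu_t-p_t|^2\le K(e^{-\rho t}+1/N).
\end{equation}
\end{itemize}

The next three lemmas concern the integrator channel.

\begin{lemma}\label{basic}
For any strategy and any deterministic waveform $v$,
\begin{equation}\label{power}
I(M;V)\le KL\,\big(L^{-1}\E\|x-v\|^2\big)^\gamma .
\end{equation}
The function $\kappa$ is continuous on $[-1,1]$, zero at $\pm1$, and positive in between. Moreover, $I_L(u)/L\le\kappa(u)+o(1)$ uniformly in $u$.
\end{lemma}
\begin{proof}
Subtract $J^{d+1}v$ from $V$, so that the input becomes $x-v$, and extend all signals by zero to negative times. Choose a polynomial $f$ with $\int_0^1f=1$ and $\int_0^1f(r)r^kdr=0$ for $0<k<d$. Estimate $z_s$ by $w^{-1}\int_{s-w}^sf((s-r)/w)\,dV_r$. The noise term has second moment at most $K/w$. By Taylor's formula, the square of the remaining error is at most $Kw^{2d-1}\int_{s-w}^s(x-v)^2$. So (\ref{duncan}) gives $I\le K(L/w+w^{2d}\E\|x-v\|^2)$. Optimizing over $w$ gives (\ref{power}).

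Taking $v=u$ yields $0\le I_L(u)/L\le K(1-u^2)^\gamma$. Also, $I_L$ is concave, since a coin included in $M$ can choose between two strategies. Concave functions under this envelope are equicontinuous. This gives continuity of $\kappa$ and the uniform bound.

For positivity, take $f\neq0$ on $[0,1]$ with $|f|\le1-|u|$, orthogonal to polynomials of degree less than $d$. Then $J^df$ vanishes after time $1$. Sending $u\pm f$ with independent signs on successive unit intervals gives a memoryless antipodal channel.
\end{proof}

We need the following \emph{approximation principle}. Let $V$ be a Brownian motion in some filtration, under a measure $\tilde P$. For bounded progressive $z$, the density $\exp(\int z\,dV-\frac12\int z^2)$ makes $V-Jz$ a Brownian motion. By Girsanov's theorem, every channel below arises in this way. Suppose uniformly bounded drifts $z^n$ converge to $z$ in $L^2(ds\times\tilde P)$. Then the densities converge in probability, and hence in $L^1$ by Scheff\'e's lemma. So the laws converge in total variation. The errors $\mathcal{E}$ also converge, since they are infima over uniformly bounded causal estimators.

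\begin{lemma}\label{adapted}
Let $W$ be a Brownian motion in a filtration $(\mathcal{F}_s)$. Let $x\in[-1,1]$ have mean $u$ and be $\mathcal{F}_0$-measurable (without feedback) or progressive (with feedback). Let $z=\Pi+gJ^dx$, where $0\le g\le A$ and $\Pi$ is an $\mathcal{F}_0$-measurable polynomial of degree less than $d$ with coefficients bounded by $A$. Let $V=Jz+W$. Then, for every $\eps>0$ and all $L\ge L_0(A,\eps)$,
\[
\mathcal{E}\le L\big(g^{2\gamma}\kappa(u)+\eps\big).
\]
\end{lemma}
\begin{proof}
Without feedback, $\mathcal{E}=I(M;V)$ for $M=(\Pi,x)$. With feedback, replace $x$ on each cell of a fine grid by its average over the preceding cell. By the approximation principle, this changes $\mathcal{E}$ and $u$ arbitrarily little. Under $\tilde P$, future increments of $V$ are independent of the past. The joint law of $(\Pi,x,V)$ is therefore reproduced by drawing each new value of $x$ from its conditional law given $\Pi$, the earlier values, and the past of $V$, using a fresh uniform variable. Let $M$ consist of $\Pi$ and these variables. In both cases we now have a strategy with a random initial state, and $\mathcal{E}=I(M;V)$.

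Fix a small $g_0>0$. If $g\ge g_0$, Brownian scaling changes the gain to $1$ and the length to $g^{2\gamma}L$, and the initial state stays bounded. The states reachable from zero in time $\ell\ge1$ include a ball of radius $\rho\ell$ about zero. So we can prefix a segment of fixed length that steers from zero to the initial state. This does not decrease $I(M;V)$, and it changes the mean by $O(1/L)$. Lemma \ref{basic} gives the claim.

If $g<g_0$, regard the gain as $g_0$ and the input as $gx/g_0$. Then $\mathcal{E}\le L(g_0^{2\gamma}\max\kappa+\eps/2)$, which is at most $\eps L$ when $g_0$ is small.
\end{proof}

The receiver will not know the state of the population at the start of a block. We therefore need codes that ignore polynomial trends. Call a code for (\ref{integ}) \emph{regular} if:
\begin{itemize}
\item it reads only finitely many samples of $V-\Pi_V$, where $\Pi_V$ is the polynomial of degree at most $d$ that interpolates $V$ at $d+1$ fixed earlier times;
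\item the decoder is almost everywhere continuous in these samples; and
\item with feedback, the input is a step function on a fixed grid, with values continuous in the earlier samples.
\end{itemize}

\begin{lemma}\label{codes}
Let $|u|<1$ and $\eps>0$. There are regular codes of arbitrarily large length $L$, with message set $\MM$, such that $\log|\MM|\ge L(\kappa(u)-\eps)$. For each message, with probability at least $1-\eps$, decoding is correct and $|\int_0^Lx-uL|<\eps L$.
\end{lemma}
\begin{proof}
Take a large $\ell$ and a strategy of length $\ell$ and mean $u$ with $I(M;V)\ge\ell(\kappa(u)-\eps/8)$. Fix a lattice so fine that one of its points can be reached in unit time from any state. A \emph{round} has three phases:
\begin{enumerate}
\item run the strategy, subtracting from $V$ the free response of the state at the start of the round;
\item steer to a lattice point in unit time;
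\item send $x=0$ for time $\sqrt\ell$.
\end{enumerate}
In the third phase, least squares estimates the lattice point with Gaussian error of covariance $O(\ell^{-1/2})$. So the receiver learns the state at the start of the next round, except with probability $Ke^{-\rho\sqrt\ell}$.

If the receiver is given these states, the corrected first phases form a memoryless channel. Its information density $\int(z-\hat z)dW+\frac12\int(z-\hat z)^2$ has second moment at most $K\ell^{4d+2}$. Use $n=\lceil\ell^{4d+1}\rceil$ rounds, of total length $L$. Apply Shannon's random coding bound \cite{Sha}, with Chebyshev's inequality for the information density and for $\int x$, and discard the worse half of the messages. Since $ne^{-\rho\sqrt\ell}\to0$, the states need not be given. We obtain codes of rate at least $\kappa(u)-\eps/2$ whose maximal failure probability $\alpha$ tends to zero as $\ell\to\infty$. Here failure means a decoding error or $|\int x-uL|\ge\eps L/2$.

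Next, prefix a segment with $x=0$ of length $\delta L$, for a small fixed $\delta$. Let $\Pi_V$ interpolate $V$ at $d+1$ equally spaced points of this segment, including its ends, and run the code on $V-\Pi_V$. This adds a drift $-\Pi_W'$ that is determined by the noise in the prefix. By Brownian scaling, its expected energy $K_\delta$ does not depend on $L$. For each message, the new output law thus has divergence at most $K_\delta/2$ from the old one. By data processing, the new failure probability is at most $(K_\delta/2+\log2)/\log(1/\alpha)$, which tends to zero.

Finally, fix $L$. Step processes that are continuous in finitely many earlier samples are dense among progressive processes under Wiener measure. So the approximation principle, applied conditionally on the prefix, makes the encoder regular. Approximating the decoding regions by cylinder sets with null boundaries makes the decoder regular.
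\end{proof}

We now return to the receptors, and consider one block of duration $L\tau$. Within it we use the time variable $s=t/\tau\in[0,L]$, set $Y_0=0$, and allow any $p_0\in\PP$. Since $N\tau^{2d+1}=1$, the intensities in this variable are $\lambda_j=\tau^{-2d}\mu_sc_j(x_s)$.

Suppose $d\ge1$. Put $\xi_{jk}(p)=\tau^{k-d}p\Q_0^kc_j$ for $k<d$, and fix a reference point $p^\circ\in\PP$. By (\ref{chain}) and Taylor's formula,
\begin{equation}\label{expand}
\tau^{-d}\mu_sc_j(x_s)=\sum_{k<d}\xi_{jk}(p_0)\frac{s^k}{k!}+p^\circ\Q_0^dc_j\frac{s^d}{d!}+p^\circ b_{jd}\,(J^dx)_s+r_j(s),
\end{equation}
where
\begin{equation}\label{rem}
\E\sup_s r_j(s)^2\le K_L\,\E\big[|p_0-p^\circ|^2+\tau^{-2d}|\mu_0-p_0|^2+\tau^2\big].
\end{equation}
Here we used that the martingale part of $\mu$ has variance $O(L\tau/N)$ over the block. The martingales
\[
W^N_j=\tau^d(Y^j-J\lambda_j)/\sqrt{p^\circ c_j}
\]
have jumps of size $O(\tau^d)$ and no common jumps. If the right side of (\ref{rem}) tends to zero, their predictable variations tend to $s$. They then converge in law to independent standard Brownian motions, by the martingale central limit theorem \cite[Thm.~7.1.4]{EK}.

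\begin{lemma}\label{locach}
Let $d<\infty$, $p^\circ\in\PP$, $|u|<1$ and $\eps>0$. There are $L\ge1/\eps$, $\delta>0$ and a set $\MM$ with $\log|\MM|\ge L(R(p^\circ,u)-\eps)$ such that, for all large $N$, some code for one block has these properties:
\begin{enumerate}
\item $\int_0^Lx_s\,ds=uL$ always;
\item each message in $\MM$ has error probability at most $\eps$ whenever $|p_0-p^\circ|\le\delta$ and $|\mu_0-p_0|\le\delta\tau^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $R(p^\circ,u)=0$, use one message. Otherwise fix a small $\eps_1$. We first build a code of length $L_1$ that, with probability at least $1-2\eps_1$, decodes correctly and has $|\int x-uL_1|<\eps_1L_1$.

For $d\ge1$, let $g=\sqrt{G(p^\circ)}$, and rescale a code from Lemma \ref{codes}, with tolerance $\eps_1$, to gain $g$. Its rate is at least $g^{2\gamma}(\kappa(u)-\eps_1)$. Apply it to
\[
V^N_s=\sum_j\frac{p^\circ b_{jd}}{g\,p^\circ c_j}\Big(\tau^dY^j_s-p^\circ\Q_0^dc_j\frac{s^{d+1}}{(d+1)!}\Big).
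\]
By (\ref{expand}), $V^N$ is the sum of a polynomial of degree at most $d$, the signal $gJ^{d+1}x$, and a noise term. Along any sequence of starting conditions with $N\to\infty$ and $\delta\to0$, the noise converges in law to standard Brownian motion. The code ignores the polynomial. By recursion over the grid, $\int x$ and all samples read by the code are fixed continuous functions of finitely many noise samples. In the limit, the samples read by the code have a density. So the upper limit of the failure probability is at most $\eps_1$, and a suitable $\delta$ exists.

For $d=0$, hold $x$ at $\pm1$ on slots of length $\Delta$, as in \cite{Wyn}. Along the same sequences, the slot counts converge in law to independent Poisson variables with means $\Delta p^\circ c_j(x)$. With input mean $u$, this memoryless channel carries $\Delta(R(p^\circ,u)+o(1))$ nats per slot as $\Delta\to0$. Fix a small $\Delta$ and use a constant-composition code.

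To make the mean exact, set $L=L_1(1+\eps_1/(1-|u|))$. The slack $L-s-|uL-\int_0^sx|$ is nonincreasing in $s$. When it first reaches zero, or at time $L_1$ if that is earlier, switch to the constant input that makes the total equal to $uL$. If the first code does not fail, its slack at $L_1$ is positive, so it is not interrupted. Taking $\eps_1$ small proves the lemma.
\end{proof}

For the converse, let $\Gamma(p)$ list the integer parts of the entries of $p/\tau$ and of the numbers $\xi_{jk}(p)$, $k<d$.

\begin{lemma}\label{locconv}
Let $d<\infty$ and $\eps>0$. For every large $L$ there is $\delta>0$ such that the following holds for all large $N$ and every encoder. Let $(M,p_0,\mu_0)$ have any joint law with $\Gamma(p_0)=\Gamma(p^\circ)$ almost surely, for some fixed $p^\circ\in\PP$. Put $\theta=\tau^{-2d}\E|\mu_0-p_0|^2$ and $u=L^{-1}\E\int_0^Lx$. Then $I(M;Y)\le K_L(1+\theta)$, and
\[
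I(M;Y)\le L\big(R(p^\circ,u)+\eps\big)\qquad\text{if }\theta\le\delta .
\]
\end{lemma}
\begin{proof}
For $d=0$, use (\ref{pois}) with $\tilde\lambda_j=p^\circ c_j(u)$. The integrand is bounded. As $N\to\infty$ and $\delta\to0$, we may replace $\mu_s$ by $p^\circ$ with uniformly small error. The function $x\mapsto\Phi(p^\circ c_j(x),p^\circ c_j(u))$ is convex, and bounding it by its chord gives (\ref{R0}).

For $d\ge1$, define the deterministic functions
\[
F_j(s)=\tau^d\Big(\sum_{k<d}\lfloor\xi_{jk}(p_0)\rfloor\frac{s^k}{k!}+p^\circ\Q_0^dc_j\frac{s^d}{d!}\Big)=p^\circ c_j+O(\tau).
\]
By (\ref{expand}), $\lambda_j=\tau^{-2d}(F_j+\tau^d(\zeta_j+r_j))$. Here $\zeta_j=\Pi_j+p^\circ b_{jd}J^dx$, and $\Pi_j$ is a polynomial of degree less than $d$ with coefficients in $[0,1]$. Put $U_j=\tau^dY^j-\tau^{-d}JF_j$. In (\ref{pois}), take $\tilde\lambda_j=\tau^{-2d}(F_j+\tau^d\varphi_j)$, where $\varphi_j$ is a fixed bounded predictable functional of $U$. The choice $\varphi=0$ gives the first bound.

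Suppose the second bound fails along a sequence with $N\to\infty$ and $\theta\to0$. Then $r_j\to0$ in $L^2$. Expand $\Phi$ to second order where $|r_j|\le1$, and use $\Phi(\lambda_j,\tilde\lambda_j)=O(r_j^2)$ elsewhere. This gives
\begin{equation}\label{quad}
I(M;Y)\le\E\int_0^L\sum_j\frac{(\zeta_j-\varphi_j)^2}{2p^\circ c_j}+o(1).
\end{equation}
Pass to a subsequence along which $p^\circ$, $u$ and the law of $(\Pi,Jx,W^N)$ converge. This is possible because $\Pi$ is bounded and $Jx$ is $1$-Lipschitz. We keep the same letters for the limits, so that $U_j=J\zeta_j+\sqrt{p^\circ c_j}\,W_j$. The $W^N_j$ have bounded fourth moments, so their martingale identities pass to the limit. Hence $W$ is a Brownian motion in the filtration generated by $\Pi$, $Jx$ and $U$. Without feedback, this remains true when all of $x$ is included at time zero.

Divide $U_j$ by $\sqrt{p^\circ c_j}$, and rotate $\mathbb{R}^m$ so that the vector $(p^\circ b_{jd}/\sqrt{p^\circ c_j})_j$ points along the first axis. Each coordinate now satisfies the hypotheses of Lemma \ref{adapted}, with $A$ depending only on the receptor and its labelling. The first has gain $\sqrt{G(p^\circ)}$ and the others have gain zero. So, for large $L$, some causal estimator $\varphi$ makes the expectation in (\ref{quad}) at most $L(R(p^\circ,u)+\eps/2)$ under the limit law. At arbitrarily small cost, we may take $\varphi$ to be a bounded step process that is continuous in finitely many earlier samples of $U$. Using this $\varphi$ in (\ref{quad}) contradicts the assumed failure, because $R$ is continuous.
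\end{proof}

The last ingredient is that $\kappa_\fb(u)>\kappa(u)$ for $|u|<1$. Its proof does not involve the receptors, and appears in the appendix as Lemma \ref{strict}. We can now prove the theorem.

\begin{proof}[Proof of Theorem \ref{main}]
For $d<\infty$, the function $R$ is uniformly continuous on $\PP\times[-1,1]$. In particular, $\Lambda<\infty$.

{\em Achievability.} Choose a periodic step function $u$, with $|u|<1$, whose value in (\ref{Lam}) is at least $\Lambda-\eps$. Apply Lemma \ref{locach} at every point of its trajectory. By compactness, the period splits into finitely many intervals, indexed by $a$, on each of which $u$ is constant and one of these codes, with parameters $(p^\circ_a,\delta_a,L_a,\MM_a)$, satisfies
\[
|\bar p_t-p^\circ_a|\le\delta_a/2,\qquad R(p^\circ_a,u_t)\ge R(\bar p_t,u_t)-\eps .
\]
In every period, fill interval $a$ with as many blocks of code $a$ as fit, and send $u_t$ in the time left over.

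Each block has exactly the right mean, so $\int_0^t(x-u)=O(\tau)$ whatever is sent. By (\ref{inputs}), $|p_t-\bar p_t|=O(\tau+e^{-\rho t})$. By (\ref{lln}) and Chebyshev's inequality for martingales, the average of the $\omega_k$ for $\mu-p$ is $O(N^{-1/2})$, with probability tending to one as $T\to\infty$. On that event, Lemma \ref{forget} shows that the fraction of type-$a$ blocks that start with $|\mu-p|>\delta_a\tau^d$ is $O(\tau^{-d}N^{-1/2})=O(\sqrt\tau)$ for large $T$.

So, for large $N$, at most a fraction $\eps$ of the $n_a$ blocks of type $a$ violate the starting conditions of Lemma \ref{locach}. Each other block is decoded wrongly with probability at most $\eps$, given the past. By Azuma's inequality, at most $3\eps n_a$ blocks of type $a$ are wrong, with probability tending to one uniformly in the message.

By the Gilbert--Varshamov bound, there is an outer code over $\MM_a$ with minimum distance above $6\eps n_a$ and at least $2^{-n_a}|\MM_a|^{(1-6\eps)n_a}$ words. It corrects these errors. Since $L_a\ge1/\eps$, summing over $a$ gives
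\[
\liminf_{N\to\infty}\tau C(N)\ge(1-6\eps)(\Lambda-3\eps)-\eps\log2 .
\]

{\em Converse.} Fix $\eps$, then a large $L$, then a large $N$. Cut a code of duration $T$ into blocks starting at $t_i=iL\tau$. Let $\Gamma_i$ consist of $\Gamma(p_{t_i})$ and $\lfloor\tau^{-1}\int_0^{t_i}x\rfloor$. Let $\GG_i$ be generated by $Y_{[0,t_i]}$ and $\Gamma_0,\dots,\Gamma_i$.

Over one block, $p/\tau$ and $\tau^{-1}\int x$ change by $O(L)$. By (\ref{chain}), each new $\xi_{jk}$ is within $O(L^d)$ of a function of $\Gamma_i$. Hence $H(\Gamma_{i+1}\mid\Gamma_i)\le K\log L$. Since $\Gamma_0$ is deterministic, the chain rule gives
\[
I(M;Y_{[0,T]})\le\sum_i\big[I(M;Y_{[t_i,t_{i+1}]}\mid\GG_i)+K\log L\big].
\]
Apply Lemma \ref{locconv} conditionally on $\GG_i$, and call the resulting quantities $\theta_i$ and $u_i$. By (\ref{lln}), $\E\theta_i\le K(\tau+\tau^{-2d}e^{-\rho t_i})$. The event $\theta_i>\delta$ contributes at most $K_L(1+1/\delta)\E\theta_i$ to block $i$. Put $u_t=u_i$ on block $i$. For large $L$, then large $N$, then large $T$, we get
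\begin{equation}\label{conv}
\frac{\tau}{T}I(M;Y_{[0,T]})\le\frac1T\,\E\int_0^TR(p_t,u_t)\,dt+3\eps .
\end{equation}

Let $p'$ solve (\ref{master}) from $\pi$ with input $u$. The integral of $x-u$ over block $i$ is bounded by $2L\tau$ and has mean zero given $\GG_i$. It is also within $2\tau$ of its conditional mean given $\GG_{i+1}$. These conditional means are martingale differences. Doob's inequality and (\ref{inputs}) therefore give
\[
\E|p_t-p'_t|\le K(\sqrt{L\tau}+1/L).
\]
So we may replace $p$ by $p'$ in (\ref{conv}) at a further cost of $\eps$.

Now extend each realization of $u$ with period $T$. Its periodic solution is within $Ke^{-\rho t}$ of $p'_t$, so $\int_0^TR(p'_t,u_t)dt\le\Lambda T+o(T)$, uniformly in the realization. Fano's inequality gives $\tau C(N)\le\Lambda+4\eps$ for all large $N$.

{\em Positivity.} By the definition of $d$, we have $R(p,0)>0$ for some $p\in\PP$. A step input brings $\pi$ arbitrarily close to $p$. Follow it by a long stretch of zero input, and repeat periodically. The periodic solution then spends positive time near $p$ with $u=0$, so $\Lambda>0$. This proves part 1.

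{\em Feedback.} For $d=0$, we have $R_\fb=R$. For $d\ge1$, the continuous function $R_\fb-R$ is nonnegative, and by Lemma \ref{strict} it is positive wherever $R>0$. So it is at least some $\delta>0$ on the compact set $\{R\ge\Lambda/2\}$. Every control with value at least $3\Lambda/4$ spends a fraction at least $\Lambda/(4\max R)$ of its period in that set. Hence $\Lambda_\fb\ge\Lambda+\delta\Lambda/(4\max R)$, which proves part 2.

{\em Infinite depth.} Here $p\Q_1e^{t\Q_0}c_j=0$ on $\PP$, so $p_se^{(t-s)\Q_0}c_j$ is constant in $s$. Thus $p_tc_j(x_t)=\pi c_j$ for every input. Using (\ref{pois}) with $\tilde\lambda_j=N\pi c_j$, and then (\ref{lln}), we get $I(M;Y_{[0,T]})\le K(T+N)$. This proves part 3.
\end{proof}

Finally, in one important case the control problem can be solved in closed form.

\begin{corollary}
Under the hypotheses of Theorem \ref{main}, suppose that exactly one edge is sensitive, and that it carries a label shared by no other edge. Let it leave state $y$ at rate $q(x)$, and let $\pi_u$ be the stationary distribution of $\Q(u)$. Then
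\[
\lim_{N\to\infty}\frac{C(N)}N=\lim_{N\to\infty}\frac{C_\fb(N)}N=\max_{|u|\le1}\ \pi_u(y)\sum_{x=\pm1}\frac{1+ux}2\,\Phi\big(q(x),q(u)\big).
\]
\end{corollary}
\begin{proof}
Here $d=0$, and $R(p,u)$ is $p(y)$ times the displayed sum. Let $h$ be the vector of mean hitting times of $y$, which does not depend on the input. The vector $\Q(u)h$ equals $-1$ off $y$. Since $\pi_u\Q(u)=0$, its entry at $y$ is $1/\pi_u(y)-1$. Hence $d(\bar p_th)/dt=\bar p_t(y)/\pi_{u_t}(y)-1$, and the ratio has mean one over a period. So $\Lambda$ is at most the stated maximum, and a constant control attains it.
\end{proof}

This applies to the total current in the three-state channelrhodopsin model of \cite{ET18}, provided the lowest light level is positive. The limit does not depend on which other edges are visible, so hiding the difference between the two closed states costs only $o(N)$.

The five-state acetylcholine receptor of \cite{ET18} behaves differently. Its three binding edges do not change the current, so $d\ge1$. In the notation of that paper, $pb_{j1}$ for the opening label is a positive multiple of
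\[
p(C_4)\,q_{43}(q_{32}-q_{41})+p(C_5)\,q_{54}q_{41}.
\]
This is positive because $q_{32}>q_{41}$. Thus $d=1$: capacity grows as $N^{1/3}$, and feedback strictly increases it for all large $N$.

Every finite depth $d\ge1$ occurs. Take the cycle $0\to1\to\dots\to d\to0$, with only the first edge sensitive and only the last visible. The vector $\Q_0^{k-1}c_1$ first takes different values at states $0$ and $1$ when $k=d$. For $d=1$, this is the continuous-time two-state receptor of \cite{ET13} with only its unbinding events counted.

We have no closed form for $\kappa$ or $\kappa_\fb$. For $d=1$, elementary bounds give $0.21<\kappa(0)<0.54$. The upper bound is $(3\pi/2)^{1/3}/\pi$, from water-filling over the singular values $L/(\pi(k-\frac12))$ of $J$. For the lower bound, hold independent uniform inputs for time $\Delta=6.5$ and keep only the increments of $V$ over the slots. The entropy power inequality then gives the rate $(2\Delta)^{-1}\log(1+\Delta^3/(2\pi e))$.

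\appendix

We show that feedback strictly increases the capacity of the integrator channel. The idea is to change a good input on separate stretches of time, in ways that leave the signal elsewhere untouched.

Given a waveform $x$, a \emph{detour} on an interval $\mathcal{I}$ is a function $\eta=J^d(x'-x)$, where $|x'|\le1$, $x'=x$ off $\mathcal{I}$, and $x'-x$ is orthogonal to polynomials of degree less than $d$. A detour vanishes off $\mathcal{I}$ and preserves $\int x$.

Fix $h,a,\beta>0$. Divide time into \emph{windows} of length $h$, and group them into \emph{frames} of length $B$. A window is \emph{balanced} if the average of $x$ on it lies in $[-1+a,1-a]$. A frame is \emph{rich} if at least a fraction $\beta$ of its windows are balanced.

\begin{lemma}\label{steer}
There are $h',K,\rho>0$, depending only on $d,h,a,\beta$, with the following property for all large $B$. Every rich frame contains an interval $[t-1,t+h']$ for which there are a detour $\eta_1$ on $[t,t+h']$, a function $f_0$ supported on $[t-1,t]$, and a detour $\eta_2$ on the frame, such that:
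\begin{enumerate}
\item $\|\eta_1\|\le K$ and $\|f_0\|\le K$;
\item $f_0+\eta_1$ is orthogonal to polynomials of degree less than $d$;
\item $\langle\eta_2,f_0\rangle\ge\rho B^d$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $f$ supported on $\mathcal{I}$, let $f^*(s)=\int_s^\infty(r-s)^{d-1}f(r)\,dr/(d-1)!$, so that $\langle\eta,f\rangle=\langle x'-x,f^*\rangle$. The set $\{|x'|\le1\}$ is convex and weakly compact. The minimax theorem therefore gives
\begin{equation}\label{dual}
\max_{\eta\text{ a detour on }\mathcal{I}}\langle\eta,f\rangle=\inf_\phi\int_{\mathcal{I}}(|\phi|-\phi x),
\end{equation}
where $\phi-f^*$ ranges over polynomials of degree less than $d$. The integrand is nonnegative. A balanced window on which $\phi$ has no zero contributes at least $ah\min|\phi|$.

Let the frame have $n\ge\beta B/h$ balanced windows. By the pigeonhole principle, $3d+1$ consecutive ones from the middle third lie in an interval $[t,t+h']$, with $h'=6(3d+1)h/\beta$. For large $B$, at least $n/4$ balanced windows precede $t-1$, and at least $n/4$ follow $t+h'$.

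Apply (\ref{dual}) on $[t,t+h']$ with $f=-1$. Then $\phi$ is a polynomial of degree $d$ with leading coefficient $\pm1/d!$. The real part of each root is at distance less than $h$ from at most three windows. So $|\phi|\ge h^d/d!$ on some balanced window, and there is a detour $\eta_1$ with $-\int\eta_1\ge ah^{d+1}/d!$. On $[t-1,t]$, let $f_0$ be the polynomial of degree less than $d$ whose moments of order less than $d$ agree with those of $-\eta_1$. This gives properties 1 and 2, and $\int f_0\ge\rho$.

Now apply (\ref{dual}) on the frame with $f=f_0$. The function $f_0^*$ vanishes after $t$. Before $t-1$, it is a polynomial of degree $d-1$ with leading coefficient $\pm\int f_0/(d-1)!$. So on at least one of the two sides, $\phi$ is a polynomial of degree $d-1$ whose leading coefficient has modulus at least $\rho$. At least $n/8$ balanced windows on that side are at distance at least $\rho B$ from the real parts of all its roots. Each contributes at least $\rho B^{d-1}$, which gives property 3.
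\end{proof}

\begin{lemma}\label{strict}
For every $d\ge1$ and $|u|<1$, we have $\kappa_\fb(u)>\kappa(u)$.
\end{lemma}
\begin{proof}
Take an input $X$ without feedback, of large length $L$, with mean close to $u$ and $I(X;V)/L$ close to $\kappa(u)>0$. By the approximation principle, we may assume that $X$ takes finitely many values. By padding with the constant $u$, we may assume that $L$ is a multiple of the constant $B$ chosen below. We will add a fixed positive amount to the information per unit time, without changing the mean. By Lemma \ref{basic}, this suffices.

{\em Step 1: many frames are rich.} Let $v=\pm1$ equal, on each window, the sign of the average of $X$. Then $\int(X-v)^2$ is at most $2ah$ on an unbalanced window, and at most $2h$ on any window. Let $\beta'$ be the expected fraction of balanced windows. Applying (\ref{power}) conditionally on $v$, and then Jensen's inequality, gives
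\[
\kappa(u)/2\le I(X;V)/L\le h^{-1}\log2+K(2a+2\beta')^\gamma .
\]
Fix $h$ large and $a$ small. Then $\beta'\ge2\beta$ for some $\beta>0$ that depends only on $d$ and $u$. So, for every $B$, the expected fraction of rich frames is at least $\beta$. Also, $I(X;V)\le K_0L$ by (\ref{power}). Put $A=2K_0/\beta$.

{\em Step 2: one frame.} We modify the frames in order. In each frame we may take a detour, depending on $X$, on a fresh coin included in the message, and on the earlier noise in that frame. The encoder knows this noise through feedback. Given $X$, the output increments $V_1,V_2,\dots$ of the frames remain independent.

Suppose the frames before $k$ have been modified. Let $S=(V_i)_{i\ne k}$, and let $\nu_S$ be the law of $V_k$ given $S$. Let $\mathsf{P}_z$ be the law of $V_k$ under drift $z$. For a value $x$ of $X$, put $z=J^dx$ and
\[
D_x=\E\big[D(\mathsf{P}_z\|\nu_S)\mid X=x\big].
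\]
Call $x$ \emph{good} if frame $k$ is rich and $D_x\le AB$. We claim that there are $B$ and $\delta\in(0,1)$, depending only on $d$ and $u$, such that every good $x$ has a detour rule whose output law $\mathsf{P}'_x$ satisfies
\begin{equation}\label{gain}
\E\big[D(\mathsf{P}'_x\|\nu_S)\mid X=x\big]\ge D_x+\delta .
\end{equation}

Fix a good $x$, and take $t,\eta_1,f_0,\eta_2$ from Lemma \ref{steer}. Let $w$ be the Brownian noise in the frame, and write $w+f$ for that noise with the drift $f$ added. With $v_{x'}=J^d(x'-x)$ restricted to the frame, define
\[
\Psi(w)=\E_S\Big[\log\sum_{x'}\Pr(X=x'\mid S)\,e^{\int v_{x'}dw-\|v_{x'}\|^2/2}\ \Big|\ X=x\Big],\qquad\psi(f)=\E\,\Psi(w+f).
\]
The sum is the density $d\nu_S/d\mathsf{P}_z$. Hence $\psi$ is convex, $\psi(0)=-D_x$, and
\begin{equation}\label{psi1}
\tfrac12\|f\|^2-\psi(f)=\E\big[D(\mathsf{P}_{z+f}\|\nu_S)\mid X=x\big]\ge0 .
\end{equation}
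Since $|v_{x'}^{(d)}|\le2$, each $v_{x'}$ is within a constant of a polynomial of degree less than $d$ on $[t-1,t+h']$. So $|\langle v_{x'},f_0+\eta_1\rangle|\le K_1$, with $K_1$ independent of $B$. Therefore
\begin{equation}\label{psi2}
\psi(f+f_0+\eta_1)\le\psi(f)+K_1\qquad\text{for all }f.
\end{equation}

We also need a moment bound. By Jensen's inequality, $\E e^{\Psi(w)}\le1$. The variational formula for divergence then gives $\E\Psi^+(w+f)\le\frac12\|f\|^2+\log2$. Convexity and (\ref{psi1}) give $-\psi(f)\le\psi(-f)-2\psi(0)\le\frac12\|f\|^2+2AB$. Thus
\begin{equation}\label{psi3}
\E|\Psi(w+f)|\le\tfrac32\|f\|^2+2\log2+2AB .
\end{equation}

Suppose that no rule satisfies (\ref{gain}). First consider the rule that always takes $\eta_2$. By (\ref{psi1}), $\psi(\eta_2)\ge\frac12\|\eta_2\|^2-AB-1$. Using (\ref{psi1}) again at $\eta_2-\sqrt Bf_0$,
\[
\frac{\psi(\eta_2)-\psi(\eta_2-\sqrt Bf_0)}{\sqrt B}\ge\langle\eta_2,f_0\rangle-\big(\tfrac12\|f_0\|^2+A+1\big)\sqrt B .
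\]
Since $\langle\eta_2,f_0\rangle\ge\rho B^d$, we can fix $B$ so that the right side is at least $K_1+2$. Now fix an integer $n>4B^{2d+1}+AB+1$. By convexity,
\begin{equation}\label{lower}
\psi(\eta_2+nf_0)\ge-AB-1+n(K_1+2).
\end{equation}

Next consider the feedback rule that takes $\eta_1$ exactly when
\[
\Delta(w):=\tfrac12\|\eta_1\|^2-\E\big[\Psi(w+\eta_1)-\Psi(w)\mid w\text{ up to time }t\big]
\]
is positive. For this rule, the left side of (\ref{gain}) is $D_x+\E\Delta^+$, so $\E\Delta^+<\delta$. Let $f=if_0$ with $1\le i\le2n$, which is supported before $t$. The Cameron--Martin formula and the Cauchy--Schwarz inequality give
\[
\psi(f)-\psi(f+\eta_1)\le\E\,\Delta(w+f)\le\big(\delta\,e^{\|f\|^2}\,\E\,\Delta^+(w+2f)\big)^{1/2}.
\]
By (\ref{psi3}), the last expectation is bounded in terms of constants already fixed. So we can fix $\delta$ to make the right side at most $1$ for all these $i$. With (\ref{psi2}), this yields $\psi(if_0)\le\psi((i-1)f_0)+K_1+1$. Hence $\psi(2nf_0)\le2n(K_1+1)$. By convexity and (\ref{psi1}),
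\[
\psi(\eta_2+nf_0)\le\tfrac12\psi(2\eta_2)+\tfrac12\psi(2nf_0)\le\|\eta_2\|^2+n(K_1+1).
\]
Every detour in a frame has squared norm at most $4B^{2d+1}$, so this contradicts (\ref{lower}). The claim follows.

{\em Step 3: adding the gains.} Toss a coin with success probability $\eps$. If it succeeds and $x$ is good, use the rule from Step 2. For other $x$, put $\mathsf{P}'_x=\mathsf{P}_z$. In all cases, $\chi^2(\mathsf{P}'_x\|\mathsf{P}_z)\le K_2:=\exp(4B^{2d+1})$.

The new law of $V_k$ given $S$ is $\nu^\eps_S=(1-\eps)\nu_S+\eps\nu'_S$, where $\nu'_S=\sum_x\Pr(X=x\mid S)\mathsf{P}'_x$. By joint convexity of $\chi^2$,
\[
D(\nu^\eps_S\|\nu_S)\le\eps^2\chi^2(\nu'_S\|\nu_S)\le\eps^2K_2 .
\]
The modification leaves $I(M;S)$ unchanged. It changes $I(M;V_k\mid S)$ from $\E D_X$ to
\[
(1-\eps)\,\E D_X+\eps\,\E D(\mathsf{P}'_X\|\nu_S)-\E D(\nu^\eps_S\|\nu_S).
\]
So $I(M;V)$ increases by at least $\eps\delta\alpha_k-\eps^2K_2$, where $\alpha_k$ is the probability that $X$ is good for frame $k$.

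By conditional independence of the frames, $\E D_X=I(X;V_k\mid S)\le I(X;V_k\mid V_{k+1},V_{k+2},\dots)$. The right side involves only unmodified frames, so its sum over $k$ is the original $I(X;V)\le K_0L$. By Markov's inequality and Step 1,
\[
\sum_k\alpha_k\ge\frac{\beta L}B-\frac{K_0L}{AB}=\frac{\beta L}{2B}.
\]
With $\eps=\delta\beta/(4K_2)$, the total gain is at least $\eps^2K_2L/B$. This is a fixed positive multiple of $L$, as required.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ET13} A. W. Eckford and P. J. Thomas, ``Capacity of a simple intercellular signal transduction channel,'' in \emph{Proc. IEEE ISIT}, 2013; arXiv:1305.2245.
\bibitem{TE16} P. J. Thomas and A. W. Eckford, ``Capacity of a simple intercellular signal transduction channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, pp. 7358--7382, 2016.
\bibitem{Kab} Yu. M. Kabanov, ``The capacity of a channel of the Poisson type,'' \emph{Theory Probab. Appl.}, vol. 23, 1978.
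\bibitem{TE16b} P. J. Thomas and A. W. Eckford, ``Shannon capacity of signal transduction for multiple independent receptors,'' in \emph{Proc. IEEE ISIT}, 2016; arXiv:1604.03508.
\bibitem{ET18} A. W. Eckford and P. J. Thomas, ``The channel capacity of channelrhodopsin and other intensity-driven signal transduction receptors,'' \emph{IEEE Trans. Mol. Biol. Multi-Scale Commun.}, vol. 4, pp. 27--38, 2018.
\bibitem{ELT} A. W. Eckford, K. A. Loparo, and P. J. Thomas, ``Finite-state channel models for signal transduction in neural systems,'' in \emph{Proc. IEEE ICASSP}, 2016; arXiv:1609.05517.
\bibitem{PWS} M. Reinhardt, G. Tka\v{c}ik, and P. R. ten Wolde, ``Path weight sampling: Exact Monte Carlo computation of the mutual information between stochastic trajectories,'' \emph{Phys. Rev. X}, vol. 13, 041017, 2023.
\bibitem{GEK} M. Gehri, N. Engelmann, and H. Koeppl, ``Mutual information of a class of Poisson-type channels using Markov renewal theory,'' arXiv:2403.15221, 2024.
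\bibitem{TtW} F. Tostevin and P. R. ten Wolde, ``Mutual information between input and output trajectories of biochemical networks,'' \emph{Phys. Rev. Lett.}, vol. 102, 218101, 2009.
\bibitem{HET} G. R. Hessler, A. W. Eckford, and P. J. Thomas, ``Linear noise approximation of intensity-driven signal transduction channels,'' arXiv:1908.10897, 2019.
\bibitem{YB} Y. Yang and A. Barron, ``Information-theoretic determination of minimax rates of convergence,'' \emph{Ann. Statist.}, vol. 27, 1999.
\bibitem{LVP} I. Lestas, G. Vinnicombe, and J. Paulsson, ``Fundamental limits on the suppression of molecular fluctuations,'' \emph{Nature}, vol. 467, pp. 174--178, 2010.
\bibitem{OWZ} L. H. Ozarow, A. D. Wyner, and J. Ziv, ``Achievable rates for a constrained Gaussian channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.
\bibitem{SBD} S. Shamai and I. Bar-David, ``Upper bounds on capacity for a constrained Gaussian channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 35, 1989.
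\bibitem{Kim} Y.-H. Kim, ``Feedback capacity of stationary Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.
\bibitem{Bre} P. Br\'emaud, \emph{Point Processes and Queues: Martingale Dynamics}. Springer, 1981.
\bibitem{Dun} T. E. Duncan, ``On the calculation of mutual information,'' \emph{SIAM J. Appl. Math.}, vol. 19, 1970.
\bibitem{KZZ} T. T. Kadota, M. Zakai, and J. Ziv, ``Mutual information of the white Gaussian channel with and without feedback,'' \emph{IEEE Trans. Inf. Theory}, vol. 17, 1971.
\bibitem{Sha} C. E. Shannon, ``Certain results in coding theory for noisy channels,'' \emph{Inform. Control}, vol. 1, 1957.
\bibitem{EK} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{Wyn} A. D. Wyner, ``Capacity and error exponent for the direct detection photon channel, Part I,'' \emph{IEEE Trans. Inf. Theory}, vol. 34, 1988.
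\end{thebibliography}

\end{document}
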